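# Sample Complexity of the Robust Scenario Approach in Dynamic Environments for Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust scenario approach enforces an uncertain constraint on a ball of radius $r$ around each observation. Suppose that the observations come from time-varying distributions within Wasserstein distance $\rho$ of one another. Shukla, Zhang and Xie certify a violation probability $\epsilon$ when $r>\rho/\epsilon$. We remove this restriction. For every $r>0$, the guarantee holds at all but finitely many sample sizes, and we determine the worst-case number of exceptions up to factors that depend only on the dimension $m$ of the uncertainty. This number passes from order $1/\epsilon$ to order $1/\epsilon^2$ at $r=\rho/(2\epsilon)$. When the distributions at times $i$ and $j$ may be $\rho|i-j|^\alpha$ apart, the worst-case average risk tends to zero exactly when $\alpha<1/m$, and we find its rate. We also give a guarantee for non-convex problems.

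## I. Introduction

Chance-constrained optimization seeks the cheapest decision that violates an uncertain constraint with probability at most $\epsilon$. The scenario approach imposes the constraint at $N$ observations instead. For i.i.d. observations, its risk is well understood in convex problems [2], [3] and beyond [4], [5].

A change of distribution can be countered by imposing the constraint on a ball of radius $r$ around each observation [6]. Yan, Parise and Bitar [7] analyzed this device for sample average approximation under Wasserstein drift. Shukla, Zhang and Xie [1] carried it over to the scenario approach. For a convex program in $d$ variables with drift at most $\rho$, the proof of their Theorem 1 gives

$$\Pr\big(\mathbb V_{N+1}(x_N^*)>\epsilon\big)\le\binom Nd\big(1-(\epsilon-\rho/r)_+\big)^{N-d},\tag{1}$$

where $\mathbb V_{N+1}(x_N^*)$ is the risk of the solution under the next distribution. For i.i.d. training data, Calafiore [8] recently gave a tight certificate for the worst risk over a Wasserstein ball around the sampling law.

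The bounds in [1], [7], [8] pay for the worst admissible shift at the time under study, through a term of the form $\rho/r$. In particular, (1) says nothing when $r\le\rho/\epsilon$, however large $N$ is. At one prescribed time this price cannot be avoided (Remark 1). We show that the environment can impose it only a limited number of times. We therefore count the sample sizes at which the guarantee fails, as is customary in reinforcement learning [9].

Cumulative guarantees under changing distributions are known in learning theory. They cover arbitrary sampling from a totally bounded set [10], totally bounded families of distributions [11], finitely many distributions [12], and distributionally constrained adversaries [13]. Covering the sample space, as in [10], does not give a distribution-free count here, because a Wasserstein constraint does not limit how widely the distributions are spread.

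### A. Summary of Contributions

Let the uncertainty take values in $\mathbb R^m$, and put

$$\kappa=\frac{\rho}{r\epsilon},\qquad \ell=d+\ln\frac1\beta,\qquad \Psi(\epsilon)=\frac{(1+\kappa)^m}{\epsilon\,\big(\epsilon+(2-\kappa)_+\big)}.\tag{2}$$

Our main result (Theorems 1 and 4) is that the worst-case number of $N$ with $\Pr(\mathbb V_{N+1}(x_N^*)>\epsilon)>\beta$ is $\Theta(\ell\,\Psi(\epsilon))$. The implied constants depend only on $m$.

| Regime | Bound implied by (1) | This paper |
|---|---|---|
| $\kappa<1$ | $O\Big(\frac{1}{(1-\kappa)\epsilon}\big(d\ln\frac{e}{(1-\kappa)\epsilon}+\ln\frac1\beta\big)\Big)$ | $\Theta(\ell/\epsilon)$ |
| $1\le\kappa<2$ | none | $\Theta\big(\frac{\ell}{\epsilon(\epsilon+2-\kappa)}\big)$ |
| $\kappa\ge2$ | none | $\Theta(\kappa^m\ell/\epsilon^2)$ |

No moment, support or smoothness condition is needed. It follows that the risk tends to zero almost surely for every radius, and that a bound holds at each fixed $N$ in stationary random environments (Corollary 2).

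For drift $\rho|i-j|^\alpha$, the worst-case average risk over $T$ steps has order $T^{-(1-\alpha m)/(m+2-\alpha m)}$ if $\alpha<1/m$, and stays bounded away from zero otherwise (Theorems 2 and 5). For non-convex problems, we remove the floor $\rho/r$ from the a posteriori bound of [1, Theorem 2], again outside a bounded number of sample sizes (Theorem 3).

Section II states the problem, Section III proves the upper bounds, and Section IV gives matching examples. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. An arbitrary norm on $\mathbb R^m$ is fixed throughout, and $A^r=\{\xi+v:\xi\in A,\ \|v\|\le r\}$. As usual in scenario theory, the sets and solution maps that occur are assumed measurable.

## II. Chance-Constrained Optimization with Robustified Scenarios

### A. The Robust Scenario Problem

A decision $x\in\chi\subseteq\mathbb R^d$ has cost $c^\top x$ and violation set $A(x)=\{\xi\in\mathbb R^m:f(x,\xi)>0\}$. The scenarios $\xi_i\sim\mathbb P_i$, $i\ge1$, are independent, and they have deterministic radii $r_i\ge r>0$. For a finite index set $I$, consider

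$$\mathrm{RSP}(I):\qquad\min_{x\in\chi}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\le0\ \text{ whenever }\|\xi-\xi_i\|\le r_i,\ i\in I.$$

The $i$-th constraint says that $\xi_i\notin A(x)^{r_i}$.

**Assumption 1 (Unique solution).** For every finite $I$, possibly empty, and every realization, $\mathrm{RSP}(I)$ has a unique minimizer $x_I$.

We write $x_N^*=x_{[N]}$. In [1] the feasible sets must also have non-empty interior. Our upper bounds do not use this condition, and the programs of Section IV satisfy it.

**Definition 1 (Invariant set [1], [4]).** A set $I\subseteq[N]$ is *invariant* if $x_I=x_N^*$. The least size of an invariant set is $s_N$.

If $I$ is invariant and $I\subseteq J\subseteq[N]$, then $J$ is invariant: $x_N^*$ is feasible for $\mathrm{RSP}(J)$ and optimal for its relaxation $\mathrm{RSP}(I)$.

**Assumption 2 (Convexity).** The set $\chi$ and all functions $f(\cdot,\xi)$ are convex.

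**Proposition 1 (cf. [2]).** *Under Assumptions 1 and 2, $s_N\le d$.*

*Proof.* The $N$ constraint sets in $\chi$ and the set $\{x\in\chi:c^\top x<c^\top x_N^*\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. This subfamily includes the last set, and by uniqueness its other members index an invariant set. ∎

## III. Guarantees for Every Radius in Dynamic Environments

The risk of $x$ at time $t$ is $\mathbb V_t(x)=\mathbb P_t(A(x))$. The Wasserstein distance $d_W(\mathbb P,\mathbb Q)$ is the infimum of $\mathbb E\|Z-Z'\|$ over couplings of $Z\sim\mathbb P$ and $Z'\sim\mathbb Q$. The infimum is attained, and couplings prescribed along the edges of a finite tree can be glued into one joint law [20].

**Definition 2 (Drift models [1]).** *Model A* requires $d_W(\mathbb P_i,\mathbb P_j)\le\rho$ for all $i,j$. *Model B with exponent $\alpha\ge0$* requires $d_W(\mathbb P_i,\mathbb P_j)\le\rho|i-j|^\alpha$ for all $i\ne j$, where $\rho>0$. The latter is the power-law case of Model B in [1].

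**Definition 3 (Exceptional sample size).** Given $\epsilon,\beta\in(0,1)$, an integer $N\ge0$ is *exceptional* if $\Pr(\mathbb V_{N+1}(x_N^*)>\epsilon)>\beta$.

**Remark 1.** If $\kappa>1$, any prescribed $N\geq1$ can be exceptional. Minimize $x\ge0$ subject to $x\ge\xi$, with $r_i=r$. Let $\mathbb P_1,\dots,\mathbb P_N$ be the point mass at $0$. Afterwards, move a mass $p>\epsilon$ to a point $r'>r$, with $pr'\le\rho$. Then $x_N^*=r$ has risk $p$. So no guarantee of the form "for all $N\ge N_0$" holds uniformly over Model A in this regime.

### A. Convex Scenario Problems

We first bound the probability that the past distributions give to a neighborhood of the violation set. The proof adapts the subsampling arguments of [18], [19]. Convexity is not used until Theorem 1.

**Lemma 1.** *Under Assumption 1, let $\Lambda_N=\sum_{i=1}^N\mathbb P_i\big(A(x_N^*)^{r_i}\big)$. Then*

$$\Pr\big(\Lambda_N>3s_N+2\ln(1/\beta)\big)\le\beta .$$

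*Proof.* Put $\lambda_i(x)=\mathbb P_i(A(x)^{r_i})$. Let $J$ be a uniformly random subset of $[N]$, independent of the scenarios, and let

$$W=\prod_{i\in[N]\setminus J}\mathbf 1\{\xi_i\notin A(x_J)^{r_i}\}\,e^{\lambda_i(x_J)} .$$

Condition on $J$ and the scenarios in $J$. Since $(1-\lambda)e^\lambda\le1$, we get $\mathbb EW\le1$.

Now fix all scenarios and an invariant set $I$ of size $s_N$. With probability $2^{-s_N}$ we have $I\subseteq J$. In that case $x_J=x_N^*$ and all the indicators equal one. Jensen's inequality, conditional on $I\subseteq J$, gives

$$\mathbb E[W\mid\xi_1,\dots,\xi_N]\ge2^{-s_N}\exp\Big(\tfrac12\sum_{i\notin I}\lambda_i(x_N^*)\Big)\ge e^{(\Lambda_N-3s_N)/2}.$$

Markov's inequality completes the proof. ∎

By Lemma 1, each exceptional sample size will produce a set that is likely now, although its neighborhood was unlikely before.

**Definition 4 (Chain).** Let $L\ge1$. Distributions $\mathbb Q_1,\dots,\mathbb Q_n$ and sets $A_1,\dots,A_n$ form an *$(\epsilon,L)$-chain* of length $n$ if

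$$\mathbb Q_j(A_j)\ge\epsilon\quad\text{and}\quad\sum_{i<j}\mathbb Q_i(A_j^r)\le L\qquad\text{for all }j.$$

Chains are a version, with a margin, of the sequences that define the distributional eluder dimension [14], [15]. The Cauchy–Schwarz step in Lemma 2 is related to arguments in [16], [17] for distributions dominated by one measure. Model A gives no such domination. We instead couple the distributions into the path of a single random particle, and apply a packing argument along that path.

In Lemmas 2 and 3 we rescale so that $r=1$. Let $(Z_1,\dots,Z_n)$ be any coupling of the distributions in a chain. Using independent coins, define events $E_j\subseteq\{Z_j\in A_j\}$ such that

$$\mu_j(\cdot):=\Pr(E_j,\ Z_j\in\cdot)=\epsilon\,\mathbb Q_j(\cdot\mid A_j).$$

Call $j$ *marked* if $E_j$ occurs. The measure $\mu_j\le\mathbb Q_j$ has mass $\epsilon$ and does not depend on the coupling. Put

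$$e_j=\big|\{i\le j:\|Z_i-Z_j\|\le1\}\big|,\qquad X=\sum_{j\text{ marked}}e_j .$$

If $j$ is marked and $\|Z_i-Z_j\|\le1$, then $Z_i\in A_j^1$. Hence

$$\mathbb EX\le n(\epsilon+L)\le2nL.\tag{3}$$

Suppose that, for $k$ marked indices, the points $Z_j$ lie in a union of $M$ sets of diameter at most one. Assign each such index to one of these sets, and let $k_a$ be the number assigned to set $a$. Then $X\ge\sum_ak_a(k_a+1)/2$, so

$$k^2\le2MX.\tag{4}$$

Finally, by the usual volume argument, a ball of radius $R$ is covered by at most $(1+4R)^m$ sets of diameter at most one.

**Lemma 2.** *Let $\bar{\mathbb Q}_1,\dots,\bar{\mathbb Q}_b$ satisfy $d_W(\bar{\mathbb Q}_a,\bar{\mathbb Q}_{a+1})\le D$ for $a<b$. Suppose that every distribution in an $(\epsilon,L)$-chain is within distance $D$ of one of them. Then the length of the chain satisfies*

$$n\le16^{m+1}(1+b\epsilon)\Big(1+\frac D{r\epsilon}\Big)^m\frac L{\epsilon^2}.$$

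*Proof.* Choose $a(j)$ with $d_W(\mathbb Q_j,\bar{\mathbb Q}_{a(j)})\le D$. Gluing optimal couplings gives $\bar Z_a\sim\bar{\mathbb Q}_a$ and $Z_j\sim\mathbb Q_j$ with

$$\mathbb E\|\bar Z_{a+1}-\bar Z_a\|\le D,\qquad\mathbb E\|Z_j-\bar Z_{a(j)}\|\le D .$$

Let $R=1+2D/\epsilon$, and let $k$ count the marked $j$ with $\|Z_j-\bar Z_{a(j)}\|\le R$. Markov's inequality gives $\mathbb Ek\ge n\epsilon/2$.

Select $\bar Z_1$. Then, in order, select each $\bar Z_a$ that is farther than $R$ from the last selected point. The number $B$ of selected points is at most $1+R^{-1}\sum_a\|\bar Z_{a+1}-\bar Z_a\|$, so $\mathbb EB\le1+b\epsilon$.

Each point counted by $k$ is within $2R$ of a selected point. Thus (4) holds with $M=B(1+8R)^m$. By the Cauchy–Schwarz inequality and (3),

$$\frac{n^2\epsilon^2}4\le(\mathbb Ek)^2\le2\,\mathbb EM\,\mathbb EX\le4nL(1+b\epsilon)(9+16D/\epsilon)^m .\qquad∎$$

The next lemma gives the faster rate for $\kappa<2$. Between two typical members of a long chain, a mass $\epsilon$ must travel a distance $r$ to reach the later set. Another mass $\epsilon$ must travel a distance $r$ to leave the earlier set, since mass that stays behind accumulates and increases the distance from still earlier distributions. The weights $j$ in the proof account for this second effect.

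**Lemma 3.** *Suppose that the distributions in an $(\epsilon,L)$-chain have pairwise distances at most $\kappa r\epsilon$, with $0\le\kappa<2$. Then*

$$n\le\frac{100\cdot13^m\,L}{(2-\kappa)\epsilon}.$$

*Proof.* We may assume $n\ge2$. Put $h=\lfloor n/2\rfloor$.

*Step 1: choice of a reference time.* Take a maximal set of centers in $\mathbb R^m$ with pairwise distances greater than $1/2$. Partition $\mathbb R^m$ into Borel cells, each within distance $1/2$ of its center. Write $\Gamma\sim\Gamma'$ if the centers of two cells are within distance $3$. Points within distance $2$ lie in related cells. By volume, each cell is related to at most $13^m$ cells, itself included. Define, with a sum over ordered pairs,

$$\omega(i,j)=\sum_{\Gamma\sim\Gamma'}\min\{\mu_i(\Gamma),\mu_j(\Gamma')\}.$$

Let $n_\Gamma(u)=|\{j:\mu_j(\Gamma)>u\}|$. Since $2n_\Gamma n_{\Gamma'}\le n_\Gamma^2+n_{\Gamma'}^2$,

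$$\begin{aligned}\sum_{i,j}\omega(i,j)&=\sum_{\Gamma\sim\Gamma'}\int_0^\infty n_\Gamma n_{\Gamma'}\,du\le13^m\sum_\Gamma\int_0^\infty n_\Gamma^2\,du\\&=13^m\sum_{i,j}\sum_\Gamma\min\{\mu_i(\Gamma),\mu_j(\Gamma)\}.\end{aligned}$$

A cell with $\mu_j(\Gamma)>0$ is contained in $A_j^1$. So the innermost sum is at most $\mathbb Q_i(A_j^1)$ for $i<j$, and it equals $\epsilon$ for $i=j$. The total is at most $13^m(n\epsilon+2nL)\le3\cdot13^mnL$. Hence some $t>h$ satisfies

$$\sum_j\omega(j,t)\le6\cdot13^mL.\tag{5}$$

Couple each of $Z_1,\dots,Z_h$ optimally with $Z_t$, and put $y_j=\|Z_j-Z_t\|$, so that $\mathbb Ey_j\le\kappa\epsilon$. From now on, sums run over $[h]$, and $X$ refers to the first $h$ members of the chain.

*Step 2: a pathwise inequality.* Let $S$ be the set of marked $j\le h$ with $y_j\le2$, and let $k=|S|$. By (4), $k^2\le2\cdot9^mX$. Put

$$a_j=(1-y_j)_+,\qquad U=\tfrac12\sum_{i\notin S}i\,y_i .$$

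For $i\notin S$ we have $y_i-\mathbf 1_{E_i}\ge y_i/2$. Therefore

$$\sum_jj\,(y_j-\mathbf 1_{E_j})\ge U-\sum_{j\in S}j\,a_j .$$

The indices $j\in S$ with $j\le6(k+e_j)$ contribute at most $6(k^2+X)$ to the last sum.

Consider $j\in S$ with $j>6(k+e_j)$. At least $j-k-e_j>5j/6$ indices $i\le j$ lie outside $S$ and satisfy $\|Z_i-Z_j\|>1$. Each has $y_i\ge a_j$ by the triangle inequality, and these indices sum to at least $(5j/6)^2/2$. Thus

$$U\ge\tfrac{25}{144}j^2a_j\ge k\,j\,a_j .$$

There are at most $k$ such $j$, so together they contribute at most $U$. We conclude that

$$\sum_jj\,(y_j-\mathbf 1_{E_j})\ge-6(k^2+X)\ge-13\cdot9^mX.\tag{6}$$

*Step 3: expectations.* Checking the cases $y_j\le1$, $1<y_j\le2$ and $y_j>2$ shows that

$$y_j\ge1+\mathbf 1_{E_j}-\mathbf 1\{y_j\le1\}-\mathbf 1\{j\in S\}.$$

We use this on $E_t$, and (6) on its complement, to obtain

$$\sum_jj\,y_j\ge\sum_jj\,(\mathbf 1_{E_j}+\mathbf 1_{E_t})-13\cdot9^mX-h\,\mathbf 1_{E_t}\sum_j\big(\mathbf 1\{y_j\le1\}+\mathbf 1\{j\in S\}\big).$$

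Now $\sum_j\Pr(E_t,\ y_j\le1)\le\sum_j\mathbb Q_j(A_t^1)\le L$. Splitting according to the cells of $Z_j$ and $Z_t$ gives $\Pr(E_t,\ j\in S)\le\omega(j,t)$. Taking expectations and using (3) and (5),

$$(2-\kappa)\epsilon\,\frac{h(h+1)}2\le(26\cdot9^m+1+6\cdot13^m)\,hL\le25\cdot13^mhL .$$

The claim follows because $n\le2(h+1)$. ∎

**Corollary 1.** *An $(\epsilon,L)$-chain whose distributions have pairwise distances at most $\rho$ has length at most $132\cdot16^mL\,\Psi(\epsilon)$.*

*Proof.* Lemma 2 with $b=1$ and $D=\rho$ gives $n\epsilon^2\le32\cdot16^m(1+\kappa)^mL$. Lemma 3 gives $n\epsilon(2-\kappa)_+\le100\cdot13^mL$. Add the two inequalities. ∎

We can now prove the main guarantee. Put $C_m=400\cdot16^m$, and recall the notation (2).

**Theorem 1.** *Let Assumptions 1 and 2 and Model A hold, with any $r>0$. For all $\epsilon,\beta\in(0,1)$, the inequality*

$$\Pr\big(\mathbb V_{N+1}(x_N^*)>\epsilon\big)\le\beta$$

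*holds for every $N\ge0$, with at most $C_m\,\ell\,\Psi(\epsilon)$ exceptions. Moreover, every exceptional $N$ satisfies*

$$\sum_{i=1}^N(\epsilon-\rho/r_i)_+\le3d+2\ln(1/\beta).\tag{7}$$

*Proof.* Put $L=3d+2\ln(1/\beta)\le3\ell$, and let $N$ be exceptional. By Lemma 1 and Proposition 1, some realization has both $\mathbb V_{N+1}(x_N^*)>\epsilon$ and $\Lambda_N\le L$. The violation set of that realization is a deterministic set $A$ with

$$\mathbb P_{N+1}(A)>\epsilon,\qquad\sum_{i\le N}\mathbb P_i(A^{r_i})\le L.\tag{8}$$

Let $N_1<\dots<N_n$ be exceptional. We have $N_i+1\le N_j$ for $i<j$, and all radii are at least $r$. So the distributions $\mathbb P_{N_j+1}$, with their sets from (8), form an $(\epsilon,L)$-chain. Corollary 1 bounds $n$.

An optimal coupling and Markov's inequality give $\mathbb P_i(A^{r_i})\ge\mathbb P_{N+1}(A)-\rho/r_i$, as in [7, Lemma 3]. Together with (8), this proves (7). ∎

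Thus, in the regime $\kappa<1$ of [1], there is also no exception beyond $3\ell/(\epsilon-\rho/r)$.

**Corollary 2.** *Let Assumptions 1 and 2 hold.*

*(i) Under Model A,*

$$\sum_{N\ge0}\Pr\big(\mathbb V_{N+1}(x_N^*)>\epsilon\big)\le C_m(d+1)\Psi(\epsilon),$$

*and $\mathbb V_{N+1}(x_N^*)\to0$ almost surely.*

*(ii) Let all radii equal $r$. Let $(\mathbb P_i)$ be a stationary random sequence that satisfies Model A almost surely, with the scenarios drawn independently given this sequence. Then, for every $N$, with the probability also taken over the environment,*

$$\Pr\big(\mathbb V_{N+1}(x_N^*)>\epsilon\big)\le\frac{C_m(d+1)\Psi(\epsilon)}{N+1}.$$

*Proof.* Numbers $q_N\in[0,1]$ satisfy $\sum_Nq_N=\int_0^1|\{N:q_N>\beta\}|\,d\beta$. Theorem 1 therefore gives the bound in (i), and the Borel–Cantelli lemma gives the convergence.

For (ii) and $N<t\le2N+1$, let $\hat x_t$ solve $\mathrm{RSP}(\{t-N,\dots,t-1\})$. The window of each $t$ contains all earlier times in this range. Hence, conditionally on the environment, the chain argument of Theorem 1 applies to these solutions. As in (i), it gives $\sum_t\Pr(\mathbb V_t(\hat x_t)>\epsilon)\le C_m(d+1)\Psi(\epsilon)$. After averaging over the environment, the $N+1$ terms are equal by stationarity. ∎

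We turn to Model B, where the total drift may be unbounded. Let $\mathcal R_T$ be the supremum of

$$\frac1T\sum_{N=0}^{T-1}\mathbb E\,\mathbb V_{N+1}(x_N^*)$$

over programs in $d$ variables that satisfy Assumptions 1 and 2, radii $r_i\geq r$, and environments in Model B with exponent $\alpha$. For $\alpha<1/m$, put

$$\nu=m+2-\alpha m,\qquad\epsilon_T=\Big(\frac{d\,(\rho/r)^m}{T^{1-\alpha m}}\Big)^{1/\nu}.$$

Then $\epsilon_T\to0$, and $T\epsilon_T^2\to\infty$ because $\nu>2$.

**Theorem 2.** *If $\alpha<1/m$, then $\mathcal R_T\le C\epsilon_T$ for all sufficiently large $T$, where $C$ depends only on $m$.*

*Proof.* Below, $C$ may change from line to line. Let $1/T\le\epsilon<1$. Cut $[T]$ into $b\le1+1/\epsilon$ consecutive blocks of length at most $\lceil\epsilon T\rceil\le2\epsilon T$. Let $\bar{\mathbb Q}_a$ be the first distribution of block $a$.

As in Theorem 1, the exceptional $N<T$ give an $(\epsilon,3\ell)$-chain. Lemma 2 with $D=2\rho(\epsilon T)^\alpha$ bounds their number by

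$$C\ell\,\big(\epsilon^{-2}+(\rho/r)^mT^{\alpha m}\epsilon^{-\nu}\big).$$

Integrate over $\beta$ as in Corollary 2, and then over $\epsilon\in[\epsilon_T,1)$. For large $T$ this gives

$$\mathcal R_T\le\epsilon_T+C\int_{\epsilon_T}^1\Big(\frac d{T\epsilon^2}+\Big(\frac{\epsilon_T}\epsilon\Big)^{\nu}\Big)d\epsilon\le C\epsilon_T+\frac{Cd}{T\epsilon_T}.$$

The last term is $o(\epsilon_T)$. ∎

### B. Non-convex Scenario Problems

Without convexity, the certified risk depends on the observed value of $s_N$, as in [1], [4]. Fix a number $n\ge1$ of permitted exceptions. For each integer $a\ge0$, choose $\bar\epsilon_a\in(0,1)$ with

$$C_m\big(2^a+\ln(1/\beta)\big)\Psi(\bar\epsilon_a)\le\frac n{(a+1)(a+2)},$$

or put $\bar\epsilon_a=1$ if there is no such number. Let $\epsilon(k)=\bar\epsilon_{a(k)}$, where $a(k)$ is the least $a\ge0$ with $k\le2^a$.

**Theorem 3.** *Under Assumption 1 and Model A, for all but at most $n$ values of $N$,*

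$$\Pr\big(\mathbb V_{N+1}(x_N^*)\le\epsilon(s_N)\big)\ge1-\beta .$$

*Proof.* Suppose that the inequality fails at $N$. By Lemma 1, some realization has both $\mathbb V_{N+1}(x_N^*)>\epsilon(s_N)$ and $\Lambda_N\le3s_N+2\ln(1/\beta)$. Assign $N$ to the value $a=a(s_N)$ of that realization. Necessarily $\bar\epsilon_a<1$.

As in Theorem 1, the sample sizes assigned to $a$ give an $(\bar\epsilon_a,\ 3\cdot2^a+2\ln(1/\beta))$-chain. By Corollary 1 there are at most $n/((a+1)(a+2))$ of them. These bounds sum to $n$. ∎

With the other parameters fixed, one can take $\epsilon(k)=O(n^{-1/(m+2)})$. For equal radii, the levels given in [1] never fall below $\min\{1,\rho/r\}$.

## IV. Worst-Case Examples

We now show that Theorems 1 and 2 are sharp, already for linear programs with $r_i=r$. Put $k_0=(\lfloor d/4\rfloor-1)_+$, so that $d\le7(k_0+1)$. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $K\ge1$ and $M>2k_0$ be integers. There are a polytope $\chi\subset\mathbb R^d$, a cost vector $c$, and affine inequalities $F_{j,u}$, with level $j\in\{0,\dots,K\}$ and label $u\in[M]$, such that:*

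*(a) Every subfamily has a feasible set with non-empty interior and a unique minimizer.*

*(b) Let $j\ge1$. Suppose that a subfamily has no level above $j$, and at most $k_0$ members with level in $\{0,j\}$. Then its minimizer violates at least $M-2k_0$ inequalities of level $0$ and at least $M-2k_0$ of level $j$.*

Both examples use one construction. Its parameters are:

- integers $G,H,\tau\ge1$, with $K=GH$;
- masses $p>0$ and $\gamma\ge0$, with $Gp+\gamma\le1$;
- vectors $v_0=0,v_1,\dots,v_H$, with pairwise distances greater than $r$.

*The program.* Choose points $o_*$ and $o_{g,u}$, for $0\le g\le G$ and $u\in[M]$. The *sites* are $o_*$, the points $o_{0,u}$, and the points $o_{g,u}+v_a$ with $g\ge1$ and $0\le a\le H$. We take the chosen points so far apart that all sites have pairwise distances greater than $r$. Attach $F_{0,u}$ to $o_{0,u}$. For $g,a\ge1$, attach $F_{(g-1)H+a,\,u}$ to $o_{g,u}+v_a$.

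Write the inequality attached to a site $s$ as $\phi_s(x)\le0$, and define

$$f(x,\xi)=\sum_s(\theta-\|\xi-s\|)_+\,\phi_s(x).$$

For small $\theta>0$, the terms have disjoint supports, so every robust constraint is a subfamily of the $F_{j,u}$. Hence Assumptions 1 and 2 hold. Also for small $\theta$, the robust constraint at a site is exactly its attached inequality, and is void if none is attached.

*The environment.* For $g\in[G]$ and $0\le a\le H$, the distribution $\pi_{g,a}$ spreads the following masses uniformly over the labels $u$:

- mass $\gamma$ on the sites $o_{0,u}$;
- mass $p$ on the sites $o_{g,u}+v_a$;
- for each $g'\in[G]\setminus\{g\}$, mass $p$ on the sites $o_{g',u}$.

The remaining mass is at $o_*$. Thus one of $G$ groups of mass $p$ is displaced by $v_a$. For $a\ge1$, we say that $\pi_{g,a}$ has level $(g-1)H+a$.

In our environments, the levels first appear in increasing order. The first appearance of level $j$ lasts at least $\tau$ steps, and we call its first $\tau$ steps *phase $j$*. Suppose that $N+1$ is in phase $j$, and let $Y_N$ count the scenarios among the first $N$ whose inequality has level $0$ or $j$. Then $Y_N$ is a sum of independent Bernoulli variables with parameters at most $p+\gamma$. By construction and Lemma 4,

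$$\mathbb EY_N\le p(\tau-1)+\gamma N,\qquad Y_N\le k_0\ \Longrightarrow\ \mathbb V_{N+1}(x_N^*)\ge(p+\gamma)\Big(1-\frac{2k_0}M\Big).\tag{9}$$

### A. Bounded Drift: The Number of Exceptions

**Theorem 4.** *Let $d,m\ge1$, $\rho\ge0$, $r>0$, $0<\epsilon\le1/8$ and $0<\beta\le1/2$. Some program satisfying Assumptions 1 and 2, in some environment in Model A, has at least*

$$\frac{\ell\,\Psi(\epsilon)}{2400\cdot17^m}$$

*exceptional sample sizes.*

*Proof.* Run the $K$ phases consecutively, and then keep the last distribution. Take $\tau=\lceil\ell/(120\epsilon)\rceil\le\ell/(7\epsilon)$. The parameters chosen below satisfy

$$p\le2\epsilon,\qquad\gamma K\le\epsilon/9,\qquad\epsilon<p+\gamma\le1/2 .$$

Choose $M$ so large that the risk in (9) exceeds $\epsilon$. For $N<K\tau$ we have $\mathbb EY_N\le\ell/60+\ell/63\le\ell/30$.

If $d\ge\ln(1/\beta)$, then $\mathbb EY_N\le7(k_0+1)/15$, and Markov's inequality gives $\Pr(Y_N\le k_0)\ge8/15>\beta$. Otherwise, $\Pr(Y_N=0)\ge e^{-2\mathbb EY_N}\ge\beta^{2/15}>\beta$. So all $K\tau$ values $0\le N<K\tau$ are exceptional.

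Any two of the distributions are within distance $2p\max_a\|v_a\|$. It remains to make $K$ large within Model A.

*Case $\kappa\le16$.* Take $H=1$ and

$$K=G=\max\Big\{1,\Big\lfloor\frac1{10(\epsilon+(2-\kappa)_+)}\Big\rfloor\Big\},\qquad\gamma=\frac\epsilon{9K},\qquad p=\epsilon-\frac\gamma2 .$$

Then $Gp+\gamma\le1$. If $K=1$, the environment is constant. Otherwise $2-\kappa<1/(10K)$, so

$$2pr=r\epsilon\Big(2-\frac1{9K}\Big)<\rho,$$

and we can choose $v_1$ with $r<\|v_1\|\le\rho/(2p)$. In both cases Model A holds, and

$$K\tau\ge\frac{\ell}{2400\,\epsilon\,(\epsilon+(2-\kappa)_+)}.$$

This suffices because $1+\kappa\le17$.

*Case $\kappa>16$.* Take $\gamma=0$, $p=2\epsilon$ and $G=\lfloor1/p\rfloor\ge1/(4\epsilon)$. In the ball of radius $\rho/(2p)=\kappa r/4$ around the origin, take a maximal set $\{v_0=0,\dots,v_H\}$ with pairwise distances greater than $r$. Model A holds. By volume, $H+1\ge(\kappa/4)^m$, so $H\ge\frac12(\kappa/4)^m$. Therefore

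$$K\tau\ge\frac{(\kappa/4)^m\,\ell}{960\,\epsilon^2},$$

which suffices because $\kappa/4\ge(1+\kappa)/17$. ∎

### B. Growing Drift: The Critical Exponent

**Theorem 5.** *If $\alpha<1/m$, then $\mathcal R_T\ge c_0\epsilon_T$ for all sufficiently large $T$, where $c_0>0$ depends only on the normed space $\mathbb R^m$. If $\alpha\ge1/m$, then $\inf_T\mathcal R_T>0$.*

*Proof.* By Appendix B, there is $C_0\ge1$, depending only on the normed space, such that for every $H$ we can arrange

$$r<\|v_a-v_{a'}\|\le C_0r|a-a'|^{1/m}\qquad(a\ne a').\tag{10}$$

Take $\gamma=0$ and $M=4k_0+1$. For $g=1,\dots,G$ in turn, use

$$\pi_{g,1},\dots,\pi_{g,H},\pi_{g,H-1},\dots,\pi_{g,0},$$

each for $\tau$ steps. Afterwards keep the last distribution.

At two times that are $w\ge1$ apart, at most two groups have different positions. The index $a$ of each differs by at most $\min\{H,\lceil w/\tau\rceil\}$. Hence

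$$d_W(\mathbb P_i,\mathbb P_{i+w})\le2C_0pr\,\min\{H,\lceil w/\tau\rceil\}^{1/m}.\tag{11}$$

If $\alpha\ge1/m$, take $G=\tau=1$, $H=T$ and $p=\min\{1,\rho/(2C_0r)\}$. Model B holds by (11). For every $N<T$ we have $Y_N=0$, so (9) gives $\mathcal R_T\ge p/2$.

If $\alpha<1/m$, take

$$p=\frac{\epsilon_T}{56C_0},\qquad\tau=\Big\lceil\frac d{14p}\Big\rceil,\qquad G=\Big\lfloor\frac1p\Big\rfloor,\qquad H=\Big\lfloor\frac T{2G\tau}\Big\rfloor .$$

For large $T$ we have $G,H\ge1$, because $p\to0$ and $Tp^2\to\infty$. Also $H\tau\le pT$.

For $w\le\tau$, the bound (11) equals $2C_0pr$, which is at most $\rho$ for large $T$. For $w>\tau$, it is at most

$$\begin{aligned}2C_0pr\,H^{1/m-\alpha}(2w/\tau)^\alpha&\le4C_0pr\,(H\tau)^{1/m-\alpha}\tau^{-1/m}w^\alpha\\&\le4C_0r\big(14p^\nu T^{1-\alpha m}/d\big)^{1/m}w^\alpha\\&=4C_0\big(14(56C_0)^{-\nu}\big)^{1/m}\rho w^\alpha\le\rho w^\alpha .\end{aligned}$$

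So Model B holds.

During a phase, $\mathbb EY_N\le d/14\le(k_0+1)/2$. Markov's inequality and (9) then give $\mathbb E\,\mathbb V_{N+1}(x_N^*)\ge p/4$. The phases occupy $GH\tau\ge T/4$ of the first $T$ steps. Therefore $\mathcal R_T\ge p/16$. ∎

## V. Conclusion

Under bounded Wasserstein drift, every positive radius gives the prescribed risk and confidence at all but finitely many sample sizes. In fixed dimension $m$, the worst-case number of exceptions has order $\ell\,\Psi(\epsilon)$, with a transition at $r=\rho/(2\epsilon)$. Under power-law drift, the worst-case average risk vanishes exactly when the exponent is below $1/m$.

Our constants are not optimized, and the upper and lower bounds on the number of exceptions differ by a factor exponential in $m$. The lower bounds concern the robust scenario method, and their constraints are continuous but otherwise unstructured in $\xi$. We leave open the exact dependence on $m$ and the rates for constraints that are affine in $\xi$.

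## Appendices

### A. Proof of Lemma 4

We may use a lexicographic objective that minimizes $c_1^\top x$ first and $c_2^\top x$ second. To see this, note that the feasible polytopes of all subfamilies have finitely many vertices in total. Choose $c_3$ to take distinct values on these vertices. For small $\eta>0$, the cost $c=c_1+\eta c_2+\eta^2c_3$ has a unique minimizer on each polytope, and this minimizer is lexicographically optimal. Variables not used below are restricted to $[0,1]$.

If $k_0=0$, minimize $z\in[0,K+2]$. Let $F_{j,u}$ be $z\ge j$ for $j\ge1$, and let $F_{0,u}$ be $z\ge K+1$. Part (a) is clear. In (b) the minimizer has $z\le j-1$, so it violates all inequalities of both levels.

For $k_0\ge1$ we use the squared polynomials familiar from the neighborliness of cyclic polytopes. The variables are $z,z'\in[0,K+2]$ and the coefficients of two polynomials $q,q'$ of degree at most $2k_0$, subject to $0\le q(u),q'(u)\le1$ for all $u\in[M]$. These are $4k_0+4\le d$ variables, and the region is bounded because $M>2k_0$. Define

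$$F_{j,u}:\ z\ge j+q(u)\quad(j\ge1),\qquad\qquad F_{0,u}:\ z'\ge q'(u).$$

First minimize $z+z'$, and then maximize $\sum_u(q(u)+q'(u))$. The point $z=z'=K+1$, $q=q'\equiv1/2$ is strictly feasible, which gives (a).

For (b), the problem separates into $(z,q)$ and $(z',q')$. If no inequality of level $j$ is present, then $(z,q)=(j-1,0)$ is feasible. The minimizer then has $z\le j-1$ and violates every inequality of level $j$.

Otherwise $z\ge j$. Let $u_1,\dots,u_h$, with $h\le k_0$, be the labels present at level $j$. Then $z=j$ is feasible together with a small positive multiple of $q(u)=\prod_{i\le h}(u-u_i)^2$. So the minimizer has $z=j$ and $q\not\equiv0$. It follows that $q(u)>0$, and hence that $F_{j,u}$ is violated, for at least $M-2k_0$ labels.

The same polynomial, formed with the labels present at level $0$, shows that $z'=0$ and $q'\not\equiv0$. This gives the claim for level $0$. ∎

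### B. Points Satisfying (10)

Peano's classical construction (see [21] for general $m$) lists the points of $\{0,\dots,3^n-1\}^m$, starting at the origin, with two properties. Consecutive points are lattice neighbors. For each $i\le n$, cutting the list into runs of length $3^{mi}$ gives subcubes with $3^i$ points per side.

Given positions $a\ne a'$ in the list, let $i\geq 0$ be least with $|a-a'|\le3^{mi}$. The two positions lie in the same run of that length or in consecutive runs. The corresponding points therefore have sup-norm distance at least $1$ and at most $2\cdot3^i\le6|a-a'|^{1/m}$.

Take $3^{mn}>H$ and keep the first $H+1$ points. By the equivalence of norms on $\mathbb R^m$, scaling them by a suitable constant multiple of $r$ gives (10).
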